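\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{^{\rm T}}

\begin{document}

\title{Log-Contrast Regression with Functional Count Predictors:
A Critical Sequencing Depth for Trading Reads against Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Longitudinal microbiome studies relate an outcome to compositional trajectories
that are seen only through read counts at finitely many visits. We ask how many
visits and reads are needed to estimate a sparse functional log-contrast model
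at the oracle rate, the rate available when the trajectories are known. We assume
multinomial counts, independent uniform visit times, $\alpha$-H\"older
trajectories with comparable abundances, a restricted eigenvalue condition, and
fixed sparsity and basis dimension. With $n$ subjects and $p$ taxa, let
$L=\log(n/\log p)$, let $\nu$ be the number of reads per taxon per visit, and
suppose that the library size is of larger order than $L$. There is a critical
depth of order $\sqrt L$. If $\nu\ge C\sqrt L$, the number of visits needed is of
order $1+L/\nu$, which is $O(\sqrt L)$. If $\nu\le c\sqrt L$, even $e^{\sqrt L}$
visits are not enough. For $e^{-o(L)}\le\nu=o(\sqrt L)$, the logarithm of the
number of visits needed is asymptotic to
$\{L\log(\sqrt L/\nu)/(2\alpha)\}^{1/2}$. Thus, at any fixed depth, however
frequent the zeros, subpolynomially many visits restore the oracle rate. The
estimator pools reads from nearly coincident visits and then solves one convex
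program under the zero-sum constraint.
\end{abstract}

\section{Introduction}

The gut microbiome changes quickly in early life, and its history may say more
about later health than any single sample does. Cohort studies therefore sequence
repeated samples from each subject. The investigator must decide how often to
sample and how deeply to sequence. For a rare taxon, or at a fine taxonomic rank,
a sample yields only a few reads and many counts are zero. One would hope that
neighboring visits can supply the missing reads, since the composition varies
continuously. It is not evident at what rate this exchange can be made.

The standard regression model for compositional predictors is the
\textit{log-contrast model} of \citet{AB84}, which \citet{Lin14} carried to high
dimensions. \citet{Sun20} introduced its functional version in order to link the
microbiome trajectories of preterm infants to a neurobehavioral score. They
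replace zero counts by one half and integrate the log-compositions by the
trapezoid rule. Their error bounds treat the integrated design as known, and they
name the uncertainty from discrete observation as a pressing open issue. Adding
visits does not by itself remove this uncertainty. At a fixed depth, the average
of the transformed counts tends to the integral of a function of abundance that
is not the logarithm.

Depth and visits have since been studied separately. For one sample per subject,
\citet{SZZ22} obtained minimax rates for a corrected logarithm of the counts.
Their upper bounds need the depth per taxon to grow with $n$, polynomially so in
Theorem~1 of their first preprint. For discretely observed curves, \citet{ZYZ23}
gave sampling frequencies sufficient for optimal functional linear regression,
and \citet{YY26} determined the minimax rates from sparse to dense designs. These
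two works assume that the predictor is measured without bias, whereas a count
admits no unbiased estimator of a log-abundance. Methods for longitudinal counts
have been built on latent Gaussian or reduced-rank models \citep{HMY08,WW26}. We
know of no published result that determines the trade-off between visits and
depth when the law of the trajectories is left unspecified.

We study this trade-off for multinomial counts, independent uniform visit times,
H\"older trajectories with comparable abundances, and fixed sparsity and basis
dimension. Write $L=\log(n/\log p)$. The oracle rate always requires of order $L$
reads per taxon from each subject. This total suffices even when it is divided
among many visits, as long as each visit keeps a large enough multiple of
$\sqrt L$ reads per taxon. If the depth is lowered by a further constant factor,
the required number of visits jumps from $O(\sqrt L)$ to more than $e^{\sqrt L}$.
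Well below this \textit{critical depth} we find the leading constant in the
exponent. At any fixed depth, the required number of visits is
\[
\exp\Big[\{1+o(1)\}\sqrt{L\log L/(4\alpha)}\Big],
\]
where $\alpha$ is the smoothness of the trajectories.

Several of our tools are borrowed. Unbiased estimation of a polynomial
approximation, paired with a moment-matching lower bound, follows \citet{LNS99},
\citet{Jiao15} and \citet{WY16}. Higher-order corrections for integral
functionals were developed by \citet{BM95} and \citet{Robins08}. Close pairs of
random design points and local moment matching were used for variance estimation
by \citet{Shen20}. Our regression step is a form of the Dantzig selector with an
uncertain design \citep{CT07,RT10}. The new elements are an estimator whose
clusters of visits grow with the polynomial degree, and a prior that hides a
change of coefficients from the counts while leaving the law of the response
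exactly unchanged.

Section~\ref{sec:setup} describes the data and the model. The estimator is
developed in Section~\ref{sec:method}, and Section~\ref{sec:comp} gives its
tuning and computation. The results are stated in Section~\ref{sec:theory}, and
their limitations are discussed in Section~\ref{sec:dis}.

\section{Longitudinal Read Counts and Problem Setup}\label{sec:setup}

Subjects $i=1,\ldots,n$ are independent and identically distributed. Subject $i$
has an unobserved trajectory $x_i(t)=[x_{i1}(t),\ldots,x_{ip}(t)]\T$,
$t\in[0,1]$, in the positive simplex. Put $\xi_{ij}=p\,x_{ij}$. The subject is
visited at times $T_{i1},\ldots,T_{im}$, which are uniform on $[0,1]$ and
independent of each other and of $x_i$. Given the trajectory and the times, the
count vectors are independent, with
\[
W_{iv}\sim\mbox{Multinomial}\{N,x_i(T_{iv})\},\qquad v=1,\ldots,m.
\]
We call $N$ the library size and $\nu=N/p$ the \textit{depth}. The count of taxon
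$j$ at time $t$ has mean $\nu\xi_{ij}(t)$.

The response follows the functional log-contrast model
\[
y_i=\sum_{j=1}^p\int_0^1\beta_j^*(t)\log x_{ij}(t)\,dt+e_i,
\qquad \sum_{j=1}^p\beta_j^*(t)=0 .
\]
As in the theory of \citet{Sun20}, there is no intercept or control variable, and
$\beta_j^*(t)=\Phi(t)\T\beta_j^*$ for a known basis
$\Phi=[\phi_1,\ldots,\phi_k]\T$. We take the basis to be bounded and orthonormal,
with $\phi_1\equiv1$. The constraint removes the term $\log p$, so that
\begin{equation}\label{eq:model}
y_i=z_i\T\beta^*+e_i,\qquad
z_{ij}=\int_0^1\Phi(t)\log\xi_{ij}(t)\,dt,\qquad \sum_{j=1}^p\beta_j^*=0,
\end{equation}
where $z_i$ and $\beta^*$ stack $p$ blocks of length $k$. The Euclidean error
$\|\widehat\beta-\beta^*\|^2$ equals the total integrated squared error of the
coefficient curves. Only the responses, times and counts are observed.

\section{Regression with Functional Count Predictors}\label{sec:method}

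We first estimate one coordinate $z=\int\phi\log\xi$ of the design, dropping the
indices of the subject, taxon and basis function. The bias must be very small,
because it does not average out over subjects. The variance need only be bounded.

Suppose that $b^{-1}\le\xi\le b$ for a known $b>1$. Define
\[
\eps=\frac{\log p}{n},\quad L=\log\frac1\eps,\quad \theta=\frac1{4b^2},\quad
D=\Big\lceil\frac L\theta\Big\rceil,\quad g=1-\frac\xi b\in[0,1-4\theta].
\]
The logarithmic series gives
\begin{equation}\label{eq:series}
z=\log b\int\phi-\sum_{d=1}^D\frac1d\int\phi g^d+O(\eps).
\end{equation}
We estimate the terms of \eqref{eq:series} through the truncated expansion
\begin{equation}\label{eq:P}
P_{d,B}(g,\bar g)=\sum_{l=0}^{\min(B,d)}\binom dl\bar g^{\,d-l}(g-\bar g)^l ,
\end{equation}
in which $\bar g$ is a local average of $g$.

\subsection{Pooling Nearly Coincident Visits}\label{sec:cluster}

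Let $(W)_l$ denote the falling factorial. For $l\le N$, the statistic
$p^l(W)_l/(N)_l$ is unbiased for $\xi^l$ at the time of the visit. By taking
products over visits, we obtain an unbiased estimator $\widehat F$ of any
polynomial $F$ of degree at most $N$ in $g(T_1),\ldots,g(T_r)$. One visit can
support a degree of order $\nu$ before the variance becomes large. The average of
$g$ over $r$ visits can support a degree of order $r\nu$, but it is close to
$g(T_1)$ only if the visits are close in time.

Partition $[0,1]$ into cells of length $h$, where $1/h$ is an integer. For an
$r$-tuple of visits, let
\[
F=P_{d,B}\Big\{g(T_1),\ r^{-1}\sum_{v=1}^rg(T_v)\Big\},
\]
and form the signed point mass
\begin{equation}\label{eq:cluster}
h^{1-r}\,1\{T_1,\ldots,T_r\mbox{ lie in one cell}\}\,\widehat F\,\delta_{T_1}.
\end{equation}
Given $m'\ge r$ visits, the \textit{cluster measure} $\mu_d$ with parameters
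$(r,h,B)$ is the average of \eqref{eq:cluster} over $\lfloor m'/r\rfloor$
disjoint tuples. Here and below, visits are grouped without reference to their
times or counts. The \textit{deep construction} estimates $z$ by substituting
$\int\phi\,d\mu_d$ for $\int\phi g^d$ in \eqref{eq:series}.

This construction shows where the critical depth comes from. The term of degree
$d$ is exponentially small in $d$ and needs about $d/\nu$ visits. We can therefore
afford the weight $h^{1-r}$ as long as $\log(1/h)$ is a small multiple of $\nu$.
At that resolution, a bias of $e^{-L}$ requires $B$ to be of order $L/\nu$. The
contrast $g-\bar g$ is measured only with the precision of one visit, so $B$ must
be at most of order $\nu$. These demands are compatible when $\nu^2$ is a large
multiple of $L$.

\subsection{Borrowing from Many Shallow Visits}\label{sec:shallow}

At lower depths we first use the large number of visits to reduce the degree.
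Divide the available visits into groups $a=0,\ldots,D$ of size $m'$. Let $K$ be
the kernel of the orthogonal projection onto piecewise polynomials of degree at
most $\lceil\alpha\rceil-1$ on $J$ equal cells. Now let $\bar g$ be the projection
of $g$. Each of
\[
\widehat g_a(t)=\frac1{m'}\sum_{v\in\mbox{\scriptsize group }a}
K(t,T_v)\Big(1-\frac{W_v}{b\nu}\Big),\qquad a=1,\ldots,D,
\]
is unbiased for $\bar g(t)$. From group $0$ we compute cluster measures
$\mu_1,\ldots,\mu_B$ with parameters $(r,h,B')$, and we let $\mu_0$ be Lebesgue
measure. The \textit{shallow construction} replaces $\int\phi g^d$ in
\eqref{eq:series} by
\begin{equation}\label{eq:shallow}
\sum_{l=0}^{\min(B,d)}\sum_{q=0}^l(-1)^{l-q}\binom dl\binom lq U_{d,q},
\qquad U_{d,q}=\int\phi\prod_{a=1}^{d-q}\widehat g_a\,d\mu_q .
\end{equation}
This estimates $\int\phi P_{d,B}(g,\bar g)$ one monomial at a time.

\subsection{Sparse Estimation under the Zero-Sum Constraint}

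Split the visits of each subject into two halves. From one half, compute a design
estimate $\widehat z_i$ by either construction. From the other, compute an
instrument $\widetilde z_i$ in the same way, except that $B=0$ is used in the
shallow construction. Divide the subjects into $\lceil32\log p\rceil$ batches of
equal size, discarding any remainder. Let $\widehat\Gamma$ and $\widehat\gamma$ be
the entrywise medians of the batch means of $\widetilde z_i\widehat z_i\T$ and
$\widetilde z_iy_i$. The estimator is
\begin{equation}\label{eq:est}
\widehat\beta\in\arg\min_\beta\sum_{j=1}^p\|\beta_j\|,\qquad\mbox{s.t. }
\sum_{j=1}^p\beta_j=0,\quad
\|\widehat\gamma-\widehat\Gamma\beta\|_\infty\le\lambda ,
\end{equation}
with $\widehat\beta=0$ if the constraints are infeasible. No zero count is
replaced at any stage.

\section{Computation}\label{sec:comp}

\subsection{Tuning the Two Constructions}

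Let $\alpha_0=\min(\alpha,1)$, and let $C_\lambda$ be a sufficiently large
constant. In the deep construction, $m'=\lfloor m/2\rfloor$ and
$\lambda=C_\lambda\sqrt\eps$, and the measure $\mu_d$ uses
\begin{equation}\label{eq:tunedeep}
r_d=\Big\lceil\frac{2d}{\theta^2\nu}\Big\rceil,\qquad
\frac1h=\big\lfloor e^{\theta^3\nu/2}\big\rfloor,\qquad
B_d=\Big\lfloor\frac{4L}{\alpha_0\theta^3\nu}\Big\rfloor1\{r_d>1\}.
\end{equation}

For the shallow construction, define
\begin{equation}\label{eq:Xi}
\Lambda=\log\frac{\log m}{\nu},\qquad d_*=\frac{L}{2\alpha\log m},\qquad
\Xi=d_*\Lambda,\qquad \Omega=16+\frac{L}{(\log m)^2}.
\end{equation}
Take $m'=\lfloor m/(2D+2)\rfloor$, $\widetilde m=m'\min(\nu,1)$ and
$J=\lfloor c_J\widetilde m\rfloor$, with a sufficiently small constant $c_J$. For
a tolerance $\eta\in(0,1)$, put $A=\Lambda\log\Omega$ and
\begin{equation}\label{eq:tuneshallow}
B=\lfloor(1+\eta)d_*\rfloor,\quad
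r=\Big\lceil\frac{d_*}{A\log m}\Big\rceil,\quad
\frac1h=\lceil m^A\rceil,\quad
B'=\Big\lfloor\frac{2L}{\alpha_0A\log m}\Big\rfloor .
\end{equation}
Finally, set $\lambda^2=C_\lambda^2\,\eps\max\{1,e^{(1+3\eta)\Xi}/m\}$.

\subsection{Evaluating the Estimator}

Problem \eqref{eq:est} is a second-order cone program. The statistic $\widehat F$
can also be computed in polynomial time. Write $g_v=g(T_v)$, and let $G_{v,a}$ be
the unbiased estimator of $g_v^a$. The polynomial $F$ is a linear combination of
terms $g_1^q(g_1+\cdots+g_r)^l$. The unbiased estimator of such a term is $l!$
times the coefficient of $\zeta^l$ in
\[
\Big(\sum_{a\le l}G_{1,q+a}\frac{\zeta^a}{a!}\Big)
\prod_{v=2}^r\Big(\sum_{a\le l}G_{v,a}\frac{\zeta^a}{a!}\Big).
\]

\section{Theoretical Perspectives}\label{sec:theory}

We address two questions: (1) which combinations of visits and depth give the
accuracy of fully observed trajectories, and (2) whether the relevant taxa can
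then be identified. All proofs are in the Supplemental Materials.

Let $\|f\|_{C^\alpha}$ be the largest of the supremum norms of
$f,\ldots,f^{(\lceil\alpha\rceil-1)}$ and the H\"older seminorm of order
$\alpha-\lceil\alpha\rceil+1$ of the last of these. Let
$\cS=\{j:\beta_j^*\ne0\}$.

\begin{assumption}[Trajectories]\label{as:1}
Almost surely, $b^{-1}\le\xi_{ij}\le b$ and $\|\xi_{ij}\|_{C^\alpha}\le b$ for
every $j$.
\end{assumption}

\begin{assumption}[Errors and Sparsity]\label{as:2}
Given $x_i$, the error $e_i$ is independent of the times and counts, with mean
zero and variance at most $\sigma^2$. Moreover, $|\cS|\le s$ and
$\sum_j\|\beta_j^*\|\le R$.
\end{assumption}

\begin{assumption}[Restricted Eigenvalue Condition]\label{as:3}
We have $\E(z_i\T\Delta)^2\ge\kappa^2\|\Delta_{\mathcal J}\|^2$ whenever
$|\mathcal J|\le s$, $\sum_j\Delta_j=0$ and
$\sum_{j\notin\mathcal J}\|\Delta_j\|\le\sum_{j\in\mathcal J}\|\Delta_j\|$.
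\end{assumption}

Comparable abundances are also assumed by \citet{SZZ22}. Assumption~\ref{as:3} is
a population form of the condition of \citet{Sun20}, on a smaller cone. The law
of the trajectories is otherwise arbitrary.

Throughout, the basis and the positive constants $\alpha,b,s,R,\sigma,\kappa$ are
fixed, with $b>1$ and $s\ge3$. For the lower bounds we take $\kappa\le\kappa_0$,
where $\kappa_0>0$ depends only on $\alpha$, $b$ and $\Phi$. The quantities
$p,m,N$ vary with $n$, subject to
\begin{equation}\label{eq:standing}
p\to\infty,\qquad \eps\to0,\qquad N/L\to\infty .
\end{equation}
The last condition concerns the library size, and it allows the depth $\nu$ to be
bounded or to vanish. The letters $c,C$ denote positive constants that depend only
on the fixed quantities, and $a_n\ll b_n$ means $a_n/b_n\to0$. Bounds are asserted
for all sufficiently large $n$. The minimax squared error is
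\[
\cR=\inf\Big\{u:\ \inf_{\widehat\beta}\sup
\PP(\|\widehat\beta-\beta^*\|^2>u)\le1/4\Big\},
\]
where the supremum is over all models satisfying
Assumptions~\ref{as:1}--\ref{as:3}.

\begin{theorem}[Critical Depth]\label{th:1}
Under Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:standing}, there are
constants $c_0,C_0>0$ for which the following hold.
\begin{enumerate}
\item[(i)] For every $m$ and $\nu$, $\cR\ge c\eps$, even if the trajectories are
observed.
\item[(ii)] If $\nu\ge C_0\sqrt L$, $m\nu\ge C_0L$ and $m\ge2$, the deep
construction gives $\|\widehat\beta-\beta^*\|^2\le C\eps$ with probability at
least $1-1/p$.
\item[(iii)] If $m\nu\le c_0L$, then $\cR\ge\eps^{1-c}$.
\item[(iv)] If $\nu\le c_0\sqrt L$ and $m\le e^{\sqrt L}$, then
$\cR\ge\eps\,e^{\sqrt L}$.
\end{enumerate}
\end{theorem}

Thus $\eps=(\log p)/n$ is the oracle rate. By (ii) and (iii), the number of visits
needed at depth $\nu\ge C_0\sqrt L$ is of order $1+L/\nu$. In this range, visits
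and reads can be exchanged in proportion. Part (iv) shows that the exchange breaks
down at depth $c_0\sqrt L$, whatever estimator is used. The next theorem measures
the loss at smaller depths.

\begin{theorem}[Error Bounds for Shallow Visits]\label{th:2}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:standing} hold and
that, in the notation of \eqref{eq:Xi},
\begin{equation}\label{eq:range}
\log L\ll\log m,\qquad \Lambda\to\infty,\qquad
\log\log\Omega\ll\Lambda\ll\log m .
\end{equation}
Then, for each fixed $\eta\in(0,1)$,
\[
c\,\eps\max\Big\{1,\frac{e^{(1-\eta)\Xi}}m\Big\}\le\cR\le
C\eps\max\Big\{1,\frac{e^{(1+\eta)\Xi}}m\Big\},\qquad
\Xi=\frac{L\log\{(\log m)/\nu\}}{2\alpha\log m}.
\]
The shallow construction with tolerance $\eta/3$ attains the upper bound with
probability at least $1-1/p$.
\end{theorem}

At a fixed depth, \eqref{eq:range} holds whenever $\log m\ge L^a$ for some $a>0$.
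Under \eqref{eq:range} we have $\Xi=o(L)$, so the loss is subpolynomial in
$1/\eps$. Balancing $\Xi$ against $\log m$ locates the point at which it
disappears.

\begin{corollary}[Number of Visits]\label{cor:visits}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:standing} hold, and
that $e^{-o(L)}\le\nu\ll\sqrt L$. Put
\[
\ell^*=\Big\{\frac{L}{2\alpha}\log\frac{\sqrt L}{\nu}\Big\}^{1/2},
\]
and fix $\eta\in(0,1)$. If $\log m\ge(1+\eta)\ell^*$, then $\cR\asymp\eps$. If
$\log m\le(1-\eta)\ell^*$, then $\cR/\eps\to\infty$.
\end{corollary}

For example, let $\nu\asymp L^a$. When $1/2<a\le1$, the number of visits needed is
of order $L^{1-a}$. When $a<1/2$, its logarithm is asymptotic to
$\{(1-2a)L\log L/(4\alpha)\}^{1/2}$. The case $a=0$ is that of a fixed depth,
where a fixed proportion of the counts are zero.

For the second question, let
$\widehat\cS=\{j:\|\widehat\beta_j\|>\sqrt{C\eps}\}$, with $C$ the constant in the
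upper bound. Let the columns of $Q$ be an orthonormal basis of the zero-sum
vectors supported on $\widehat\cS$, and define the refitted estimator
\[
\check\beta=Q\Big(\sum_iQ\T\widetilde z_i\widehat z_i\T Q\Big)^{-1}
\sum_iQ\T\widetilde z_iy_i .
\]
Let $\beta^{\rm or}$ be the zero-sum least squares estimator computed from the
true design on the true support.

\begin{corollary}[Selection Consistency and Oracle Equivalence]\label{cor:select}
Assume the conditions of Theorem~\ref{th:1}(ii), or those of
Corollary~\ref{cor:visits} with $\log m\ge(1+\eta)\ell^*$. In the second case, use
the shallow construction on $\lceil e^{(1+\eta)\ell^*}\rceil$ visits with a
sufficiently small tolerance. If $\min_{j\in\cS}\|\beta_j^*\|>2\sqrt{C\eps}$, then
$\widehat\cS=\cS$ with probability at least $1-1/p$. If, in addition,
$m\to\infty$ and $\log p=n^{o(1)}$, then
$\sqrt n\,\|\check\beta-\beta^{\rm or}\|\to0$ in probability.
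\end{corollary}

The lower bounds apply to selection as well. If $u$ is any of the lower bounds on
$\cR$ in Theorems~\ref{th:1} and~\ref{th:2}, its proof shows that no procedure
recovers $\cS$ with probability above $1/2$ uniformly over the models with
$\min_{j\in\cS}\|\beta_j^*\|^2\ge u$. The proof of Theorem~\ref{th:1}(iii) uses a
two-valued response. All the other lower bounds hold even when the errors are
known to be $\mbox{N}(0,\sigma^2)$ and independent of the trajectories.

\section{Discussion}\label{sec:dis}

In the model studied here, repeated sampling can make up for shallow sequencing,
and the cost of doing so changes abruptly at a depth of order $\sqrt L$. Several
questions remain. We have located the critical depth only up to a constant factor.
The sharp threshold does not cover depths that decay as a power of $\eps$, and the
sparsity and basis dimension are held fixed. The tuning uses the constants of the
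model class, so adaptation to unknown smoothness is open.

The sampling assumptions also matter. The deep construction relies on the few
subjects whose visits fall very close together, and a common grid provides no such
subjects. Overdispersion of unknown form would invalidate the factorial moment
identities. Finally, the results are asymptotic and their constants are not
optimized. We report no numerical experiments and make no claim for cohorts as
small as the 34 infants analyzed by \citet{Sun20}.

\clearpage
\appendix
\section*{Supplemental Materials}

\section{Proofs of the Upper Bounds}

Biases and variances of design estimates are conditional on the trajectory. All
bounds on them are uniform under Assumption~\ref{as:1}.

\subsection{The Regression Step}

\begin{lemma}\label{lem:reg}
Let $V\ge1$. Suppose that each coordinate of $\widetilde z_i$ has bias $o(1)$ and
variance $O(1)$, and that each coordinate of $\widehat z_i$ has bias
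$O(\sqrt\eps)$ and variance $O(V)$. With $\lambda=C_\lambda\sqrt{V\eps}$, the
estimator \eqref{eq:est} satisfies $\|\widehat\beta-\beta^*\|^2\le CV\eps$ with
probability at least $1-1/p$.
\end{lemma}

\begin{proof}
Put $\Gamma=\E\widetilde z_iz_i\T$ and $\Sigma=\E z_iz_i\T$. The coordinates of
$z_i$ are bounded, and $\widetilde z_i,\widehat z_i,e_i$ are independent given
$x_i$. Hence
\[
\E\widetilde z_iy_i=\Gamma\beta^*,\qquad
\|\E\widetilde z_i\widehat z_i\T-\Gamma\|_{\max}\le C\sqrt\eps,\qquad
\|\Gamma-\Sigma\|_{\max}=o(1).
\]
The entries of $\widetilde z_i\widehat z_i\T$ and $\widetilde z_iy_i$ have second
moments at most $CV$. A batch mean lies within two of its standard deviations of
its expectation with probability at least $3/4$. By Hoeffding's inequality, the
median fails to do so with probability at most $p^{-4}$. A union bound gives, with
probability at least $1-1/p$,
\[
\|\widehat\Gamma-\Gamma\|_{\max}+\|\widehat\gamma-\Gamma\beta^*\|_\infty
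\le C\sqrt{V\eps}.
\]
On this event $\beta^*$ is feasible, so
$\sum_j\|\widehat\beta_j\|\le\sum_j\|\beta_j^*\|\le R$. It follows that
$\Delta=\widehat\beta-\beta^*$ lies in the cone of Assumption~\ref{as:3} with
$\mathcal J=\cS$, and that $\|\Gamma\Delta\|_\infty\le C\lambda$. With
$t=\sum_j\|\Delta_j\|\le2\sqrt s\|\Delta_\cS\|$, we obtain
\[
\kappa^2t^2/(4s)\le\Delta\T\Sigma\Delta\le C\lambda t+o(1)t^2 .
\]
Thus $\|\Delta\|\le t\le C\lambda$.
\end{proof}

\subsection{The Cluster Measure}

The next lemma is the variance expansion of \citet{Bh46}, written in terms of
complex Gaussian noise.

\begin{lemma}\label{lem:var}
Let $W_v\sim\mbox{\rm Bin}(N,\xi_v/p)$, $v=1,\ldots,r$, be independent, with
$\xi_v\le b$ and $g_v=1-\xi_v/b$. If $F$ is a real polynomial of degree at most
$N/2$, then
\[
\E\widehat F^2\le
\E\big|F(g_1+\sqrt{2/\nu}\,\zeta_1,\ldots,g_r+\sqrt{2/\nu}\,\zeta_r)\big|^2,
\]
where the $\zeta_v$ are independent circular complex Gaussian variables with
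$\E|\zeta_v|^2=1$.
\end{lemma}

\begin{proof}
First let $r=1$. Write $W$ as a sum of $N$ indicators with mean $x=\xi/p$, and let
$E_l$ be the elementary symmetric polynomial of degree $l$ in the centered
indicators. The variables $E_0,\ldots,E_N$ form an orthogonal basis of the
functions of $W$, with $\E E_l^2=\binom Nl\{x(1-x)\}^l$. The likelihood ratio of
$x'$ to $x$ is $\sum_l(x'-x)^lE_l/\{x(1-x)\}^l$. Since $\widehat F$ is unbiased at
every $x'$, comparing coefficients gives
\[
\E\widehat FE_l=\{x(1-x)\}^l(-p/b)^lF^{(l)}(g)/l!.
\]
We have $(p/b)^2x(1-x)\le p$, and $(N)_l\ge(N/2)^l$ for $l\le N/2$. Parseval's
identity therefore yields
$\E\widehat F^2\le\sum_lF^{(l)}(g)^2(2/\nu)^l/l!$. For general $r$, the product
basis gives, in multi-index notation,
\[
\E\widehat F^2\le\sum_{l}\{\partial^lF(g)\}^2(2/\nu)^{|l|}/l!.
\]
This is the asserted bound, by Taylor's formula and the identity
$\E\zeta^l\overline{\zeta^{l'}}=l!\,1\{l=l'\}$.
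\end{proof}

Comparing \eqref{eq:P} term by term with the expansion of $(|\bar g|+\theta)^d$
gives, for complex $g$ and $\bar g$,
\begin{align}
|P_{d,B}(g,\bar g)|&\le(|\bar g|+\theta)^d\max(1,|g-\bar g|/\theta)^B,
\label{eq:P1}\\
|g^d-P_{d,B}(g,\bar g)|&\le(|\bar g|+\theta)^d(|g-\bar g|/\theta)^{B+1}
\quad\mbox{if }|g-\bar g|\le\theta.\label{eq:P2}
\end{align}

\begin{lemma}\label{lem:cluster}
Let $1\le d\le N/2$, $r\le m'$ and $h^{\alpha_0}\le\theta$. The mean of $\mu_d$ has
a density $\chi_d$ satisfying
\[
\|\chi_d-g^d\|_\infty\le(1-3\theta)^d(h^{\alpha_0}/\theta)^{B+1},
\]
and $\chi_d=g^d$ if $r=1$. For every bounded $f$,
\[
\Var\Big(\int f\,d\mu_d\Big)\le\frac{2r}{m'}\,h^{1-r}
\Big(1-3\theta+\sqrt{\frac{2d}{r\nu}}\Big)^{2d}
\Big(\frac{1+\sqrt{2B/\nu}}{\theta}\Big)^{2B}\int f^2 .
\]
\end{lemma}

\begin{proof}
Given $T_1=t$, the event in \eqref{eq:cluster} has probability $h^{r-1}$. Hence
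$\chi_d(t)$ is the mean of $F$ when $T_2,\ldots,T_r$ are uniform on the cell of
$t$. Within a cell, $g$ varies by at most $h^{\alpha_0}$, so \eqref{eq:P2} gives
the first bound. If $r=1$, then $F=g(T_1)^d$.

Now fix the times and apply Lemma~\ref{lem:var} and \eqref{eq:P1}. The noise added
to the average $\bar g$ and the noise added to the contrast $g_1-\bar g$ are
independent circular Gaussian variables. Their variances are $2/(r\nu)$ and at
most $2/\nu$. Before the noise is added, $|\bar g|\le1-4\theta$ and
$|g_1-\bar g|\le1$. Since $(\E|\zeta|^{2q})^{1/(2q)}=(q!)^{1/(2q)}\le\sqrt q$,
Minkowski's inequality gives
\[
\E(\widehat F^2\mid T_1,\ldots,T_r)\le
\big\{1-3\theta+\sqrt{2d/(r\nu)}\big\}^{2d}
\big\{(1+\sqrt{2B/\nu})/\theta\big\}^{2B}.
\]
The integral of $f$ against \eqref{eq:cluster} has second moment at most
$h^{1-r}\int f^2$ times this bound. Finally, $\mu_d$ averages at least $m'/(2r)$
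independent copies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:1}(ii)}

Take $C_0$ large and use \eqref{eq:tunedeep}. Since $m'\ge m/3$ and
$m\nu\ge C_0L$, we have $r_d\le m'$ for $d\le D$. Also $D\le N/2$ by
\eqref{eq:standing}. As $\nu\to\infty$, we have
$h^{\alpha_0}/\theta\le\exp(-\alpha_0\theta^3\nu/4)$. Lemma~\ref{lem:cluster} then
gives $\|\chi_d-g^d\|_\infty\le(1-3\theta)^d\eps$. By \eqref{eq:series}, the bias
of $\widehat z$ is $O(\eps)$.

For the variance, the choices of $r_d$ and $h$ give
\[
h^{1-r_d}\le e^{\theta d},\qquad
\big\{1-3\theta+\sqrt{2d/(r_d\nu)}\big\}^{2d}\le(1-2\theta)^{2d}\le e^{-4\theta d}.
\]
If $r_d=1$, the factor involving $B_d$ equals one. Otherwise $d>\theta^2\nu/2$,
and $L\le\nu^2/C_0^2$ implies
\[
B_d\le\frac{4\nu}{\alpha_0\theta^3C_0^2}
\le\min\Big(\frac\nu2,\ \frac{8d}{\alpha_0\theta^5C_0^2}\Big).
\]
That factor is then at most $(2/\theta)^{2B_d}\le e^{\theta d}$. In both cases,
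$\Var(\int\phi\,d\mu_d)\le Cd\,e^{-2\theta d}/m$. Summing the standard deviations
over $d$ gives $\Var(\widehat z)\le C/m$. The same bounds hold for $\widetilde z$,
and Lemma~\ref{lem:reg} applies with $V=1$. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{th:2}}

We use tolerance $\eta$ and prove the bound with $1+3\eta$ in the exponent. By
\eqref{eq:range}, each of $m'$, $\widetilde m$ and $J$ is $m^{1-o(1)}$. Moreover,
$A\to\infty$, $\log A=o(\Lambda)$, $d_*=o(L)$ and $r=m^{o(1)}$. In particular,
$r\le m'$ and $B\le N/2$.

\textit{The cluster measures.} Let $1\le q\le B$. By \eqref{eq:tuneshallow} and
Lemma~\ref{lem:cluster},
\[
\|\chi_q-g^q\|_\infty\le(h^{\alpha_0}/\theta)^{B'+1}\le e^{-2L\{1-o(1)\}}\le\eps .
\]
The tuning also gives
\[
h^{1-r}\le e^{2d_*},\qquad \frac q{r\nu}\le2Ae^\Lambda,\qquad
B'\le\frac{Cd_*}A,\qquad \frac{B'}\nu\le C\Omega e^\Lambda .
\]
Thus, in the variance bound of Lemma~\ref{lem:cluster}, the factor with exponent
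$2q$ has logarithm at most $B(\Lambda+\log A+C)\le\{1+\eta+o(1)\}\Xi$. The factor
with exponent $2B'$ has logarithm at most
$Cd_*(\Lambda+\log\Omega)/A\le Cd_*$. Since $d_*=o(\Xi)$, we obtain
\[
\Var\Big(\int f\,d\mu_q\Big)\le V_0\int f^2,\qquad
V_0=m^{-1+o(1)}e^{\{1+\eta+o(1)\}\Xi}.
\]
For $q=0$, the mean density is $\chi_0=1$ and the variance is zero.

\textit{The local averages.} The projection satisfies
$\int K(t,u)^2du\le CJ$ and $\|g-\bar g\|_\infty\le CJ^{-\alpha}\le\theta$. Given
the time, $1-W_v/(b\nu)$ has second moment at most $2/\min(\nu,1)$. For small
$c_J$, it follows that
\[
\Var\{\widehat g_a(t)\}\le\theta^2,\qquad
\Var\Big(\int f\widehat g_a\Big)\le\frac2{\widetilde m}\int f^2 .
\]
Hence $|\bar g|\le1-3\theta$ and $\E\widehat g_a(t)^2\le\varrho^2$, where
$\varrho=1-2\theta\ge1/2$.

\textit{The monomials.} By independence,
$\E U_{d,q}=\int\phi\bar g^{\,d-q}\chi_q$, which is within $C\varrho^{d-q}\eps$ of
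$\int\phi\bar g^{\,d-q}g^q$. Given groups $1,\ldots,D$, the conditional variance
of $U_{d,q}$ has expectation at most $V_0\varrho^{2(d-q)}$. The conditional mean,
less its expectation, equals
\[
\sum_{a=1}^{d-q}\int\phi\chi_q\,\bar g^{\,a-1}(\widehat g_a-\bar g)
\prod_{a'=a+1}^{d-q}\widehat g_{a'} .
\]
Term $a$ is centered given the later groups, so the terms are orthogonal. Each has
second moment at most $C\varrho^{2(d-q)}/\widetilde m$. Therefore
\[
\Var(U_{d,q})\le Cd\,\varrho^{2(d-q)}(V_0+1/\widetilde m).
\]

\textit{Summation.} The coefficients in \eqref{eq:shallow} satisfy
\[
\sum_{l\le B}\sum_{d\ge l}\sum_{q\le l}\binom dl\binom lq\varrho^{d-q}
=\sum_{l\le B}\frac{(1+\varrho)^l}{(1-\varrho)^{l+1}}\le\theta^{-B-1}.
\]
By \eqref{eq:series} and \eqref{eq:P2}, the bias of $\widehat z$ is at most
$C(CJ^{-\alpha}/\theta)^{B+1}+C\theta^{-B}\eps$. By Minkowski's inequality, its
variance is at most $C\theta^{-2B}(V_0+1/\widetilde m)$, since the weight $1/d$
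absorbs the factor $\sqrt d$. Now $B+1\ge(1+\eta)d_*$ and $B\le2d_*$, so
\begin{equation}\label{eq:bv}
|\E\widehat z-z|\le\eps^{1/2+\eta/4},\qquad
\Var(\widehat z)\le m^{-1+o(1)}e^{(1+2\eta)\Xi}.
\end{equation}
The variance bound tends to zero if $\Xi<(\log m)/4$, and otherwise it is at most
$e^{(1+3\eta)\Xi}/m$. For the instrument, $B=0$ and only $\mu_0$ is used. Its bias
is $O(J^{-\alpha}+\eps)$ and its variance is $O(1/\widetilde m)$.
Lemma~\ref{lem:reg} completes the proof. \qed

\section{Proofs of the Lower Bounds}

\subsection{A Common Family of Models}\label{sec:family}

Choose a smooth $\Psi:[0,1]\to\mathbb R^k$ with $\int\Phi\Psi\T=I_k$. This is
possible because smooth functions are dense in $L^2$. For each subject, draw
$Z_1,\ldots,Z_p$ independently and uniformly from $\{-1,1\}^k$, and put
\[
\xi_j^0(t)=\frac{\exp\{2\kappa_0Z_j\T\Psi(t)\}}
{p^{-1}\sum_{l}\exp\{2\kappa_0Z_l\T\Psi(t)\}} .
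\]
Given a random function $u$, define
\[
\xi_1=\xi_1^0(1+u),\qquad \xi_2=\xi_2^0-\xi_1^0u,\qquad
\xi_j=\xi_j^0\quad(j\ge3).
\]
These functions sum to $p$. Every $u$ used below satisfies $\|u\|_\infty\le c_1$
and $\|u\|_{C^\alpha}\le Cc_1$, with $C$ independent of $c_1$.

We choose $\kappa_0\le1/4$, and then $c_1\le1/4$, sufficiently small. Since
$\|\xi_j^0-1\|_{C^\alpha}\le C\kappa_0$ uniformly in $p$, Assumption~\ref{as:1}
holds and $\xi_1^0\le2\xi_2^0$. When $u=0$ and $\sum_j\Delta_j=0$, we have
$z\T\Delta=2\kappa_0\sum_jZ_j\T\Delta_j$, whose second moment is
$4\kappa_0^2\|\Delta\|^2$. The perturbation changes $z$ by at most
$Cc_1\le\kappa_0$ in Euclidean norm. So Assumption~\ref{as:3} holds for
$\kappa\le\kappa_0$, however $u$ depends on $Z=(Z_1,\ldots,Z_p)$.

Let $\beta_\circ=\min(R,\sigma)/6$ and $0<\delta\le\beta_\circ$. Under hypothesis
$j\in\{4,\ldots,p\}$, the nonzero coefficient curves are the constants
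\[
\beta_1(t)=\beta_\circ,\qquad \beta_3(t)=-\beta_\circ-\delta,\qquad
\beta_j(t)=\delta .
\]
The reference hypothesis $0$ has $\delta=0$. The regression function is
\begin{equation}\label{eq:mean}
2\kappa_0\beta_\circ(Z_{11}-Z_{31})+S_j+\beta_\circ\int\log(1+u),\qquad
S_j=2\kappa_0\delta(Z_{j1}-Z_{31}).
\end{equation}
Here $|S_j|\le\delta$, and \eqref{eq:mean} is at most $\sigma/2$ in absolute
value.

Let $\PP_j$ be the law of one subject's data. Suppose that
\begin{equation}\label{eq:fano}
\max_j\KL(\PP_j,\PP_0)\le\eps/4 .
\end{equation}
By Fano's inequality, every test among the $p-3$ hypotheses has average error
probability at least $1-\{(\log p)/4+\log2\}/\log(p-3)\ge1/2$. The coefficient
vectors are at mutual distance $\sqrt2\delta$, so $\cR\ge\delta^2/2$. Their
supports are distinct, which also proves the remark on selection that follows
Corollary~\ref{cor:select}.

To bound the divergence we may give the observer more information. We regard each
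count vector as $N$ independent labeled reads. The \textit{side information}
consists of $Z$, the visit times, and all reads with the labels $1$ and $2$
merged. Its law does not involve $u$, because $\xi_1+\xi_2$ does not. What remains
to be observed is the response and the labels of the merged reads.

\begin{proof}[Proof of Theorem~\ref{th:1}(i)]
Take $u=0$ and Gaussian errors. Then $Z$ determines the trajectories, and the
divergence is $\E S_j^2/(2\sigma^2)\le\delta^2/(2\sigma^2)$. Thus
\eqref{eq:fano} holds with $\delta^2=c\eps$.
\end{proof}

\subsection{Hiding an Effect between Visits}

\begin{lemma}\label{lem:lower}
There is a constant $C_1$ with the following property. If $d\ge2$ is an integer
and $w>0$ satisfies $\log\{1/(mw)\}\ge C_1\nu$, then, even with independent
Gaussian errors,
\[
\cR\ge c\min\bigg[\Big\{c\Big(\frac wd\Big)^\alpha\Big\}^{2d},\
\eps w\Big\{\frac{\log\{1/(mw)\}}{C_1\nu}\Big\}^d\bigg].
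\]
\end{lemma}

\begin{proof}
\textit{Step 1: the perturbation.} Fix a smooth $\psi$ with compact support in
$(0,1)$, such that $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Take
$\lfloor1/w\rfloor$ disjoint blocks of length $w$ in $[0,1]$, and divide each into
$d$ equal cells. Each block receives an independent uniform shift
$I\in\{0,\ldots,d-1\}$. For $\tau\in[-1,1]$, put $\omega=\arccos(\tau)/d$ and
$a=c_1(w/d)^\alpha$. On cell $l=0,\ldots,d-1$ of a block, with left endpoint
$t_l$, set
\[
u(t)=a\,\psi\Big(\frac{t-t_l}{w/d}\Big)\cos\Big\{\omega+\frac{2\pi(l+I)}d\Big\}.
\]
Set $u=0$ elsewhere. The bumps have disjoint supports, so
$\|u\|_{C^\alpha}\le Cc_1$ uniformly in $d$ and $w$.

\textit{Step 2: the response.} For $0\le v\le a$, the product
$\prod_{l=0}^{d-1}\{1+v\cos(\omega+2\pi l/d)\}$ is an even trigonometric
polynomial in $\omega$, of degree at most $d$ and period $2\pi/d$. Its leading
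coefficient shows that it equals
\[
q_d(v)+2(-1)^{d-1}(v/2)^d\cos(d\omega)
\]
for some function $q_d$. Consequently
\[
H(\tau):=\int\log(1+u)=\frac{\lfloor1/w\rfloor w}d\int_0^1
\log\big\{q_d(a\psi)+2(-1)^{d-1}(a\psi/2)^d\tau\big\}
\]
does not depend on the shifts. The product lies in $(0,2^d]$, and
$\lfloor1/w\rfloor w\ge1/2$. Hence $H$ is monotone, with
\[
|H'|\ge(a/4)^d/(2d)\ge(a/8)^d .
\]
Assume that $\delta\le\beta_\circ(a/8)^d$. Under hypothesis $0$, take $\tau=0$.
Under hypothesis $j$, choose $\tau=\tau(Z)$ to solve
$\beta_\circ\{H(\tau)-H(0)\}=-S_j$. A solution exists and satisfies
\begin{equation}\label{eq:tau}
|\tau|\le(\delta/\beta_\circ)(8/a)^d .
\end{equation}
By \eqref{eq:mean}, the response and the side information now have the same joint
law under all hypotheses. They are also independent of the shifts. Given them, the
labels in different blocks are independent.

\textit{Step 3: the labels in one block.} Suppose that a block contains $M$ merged
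reads, at times $t^{(1)},\ldots,t^{(M)}$, with repetitions allowed. Relative to
$u=0$, the likelihood ratio of their labels is
\[
\prod_{v=1}^M\{1+u(t^{(v)})o_v\}.
\]
Here $o_v=1$ for label $1$, and $o_v=-\xi_1^0(t^{(v)})/\xi_2^0(t^{(v)})$ for label
$2$. Thus $|o_v|\le2$ and each factor is at least $1/2$. Let $\mathcal L_\omega$
be the average of this product over $I$. Then $\mathcal L_\omega\ge2^{-M}$ and
\[
\mathcal L_\omega=\sum_{\mathcal A\subseteq\{1,\ldots,M\}}
\Big(\prod_{v\in\mathcal A}o_v\Big)\,\E_I\prod_{v\in\mathcal A}u(t^{(v)}).
\]
The last product is a trigonometric polynomial of degree at most $|\mathcal A|$ in
$\omega+2\pi I/d$. If $|\mathcal A|<d$, its average does not depend on $\omega$.
Otherwise, its derivative in $\omega$ is at most $Ma^d$ in absolute value.

The value $\tau=0$ corresponds to $\omega_0=\pi/(2d)$, and
$|\omega-\omega_0|=|\arcsin\tau|/d\le|\tau|$. Therefore
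\[
|\mathcal L_\omega-\mathcal L_{\omega_0}|\le M3^Ma^d|\tau|\,1\{M\ge d\}.
\]
The chi-squared divergence for the block, and hence its Kullback--Leibler
divergence, is at most $72^Ma^{2d}\tau^2\,1\{M\ge d\}$.

\textit{Step 4: the number of reads.} A visit falls in a given block with
probability $w$. It then contributes a binomial number of merged reads with mean at
most $2b\nu$. Take $t=\log\{1/(mw)\}/(2b\nu)$ and $C_1=2b\cdot72\cdot64$, so that
$t\ge72$. Then
\[
\E(t^M\mid Z)\le(1+we^{2b\nu t})^m\le e,\qquad
\E(72^M1\{M\ge d\}\mid Z)\le e\,(72/t)^d .
\]
Summing over the blocks and using \eqref{eq:tau}, we get
\[
\KL(\PP_j,\PP_0)\le\frac{C\delta^2}w
\Big[\frac{C_1\nu}{\log\{1/(mw)\}}\Big]^d .
\]
The lemma follows on taking the largest $\delta\le\beta_\circ(a/8)^d$ for which
this bound is at most $\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}(iv)]
Take $w=e^{-2\sqrt L}$ and $d=\lfloor\sqrt L/(8\alpha)\rfloor$ in
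Lemma~\ref{lem:lower}. For small $c_0$, we have
$\log\{1/(mw)\}\ge\sqrt L\ge C_1\nu$. The first term in the minimum is
$\eps^{1/2+o(1)}$. The second is at least $\eps e^{-2\sqrt L}(C_1c_0)^{-d}$, which
exceeds $\eps e^{2\sqrt L}$ when $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:2}]
If $\Xi<\log m$, Theorem~\ref{th:1}(i) suffices. Otherwise
$d_*\ge(\log m)/\Lambda\to\infty$. Put $\eta'=\eta/5$, $w=m^{-1-\eta'}$ and
$d=\lfloor(1-3\eta')d_*\rfloor$. Lemma~\ref{lem:lower} applies because
$\Lambda\to\infty$. Since $\log d=o(\log m)$, the first term in its minimum is at
least
\[
\exp[-(1-3\eta')\{1+\eta'+o(1)\}L]\ge\eps^{1-\eta'}\ge\eps e^\Xi ,
\]
where the last step uses $\Xi=o(L)$. The second term is
\[
\eps\,m^{-1-\eta'}\exp[d\{\Lambda-\log(C_1/\eta')\}]\ge\eps\,e^{(1-5\eta')\Xi}/m ,
\]
where we used $\log m\le\Xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:1}(iii)}

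We use the family of Section~\ref{sec:family} with $u$ constant in time. Let
$d\ge2$ and $\Delta_0=c_1/(4d)$. Write $1+u=e^v$, where $v$ takes the values
$v_l=l\Delta_0$, $l=0,\ldots,2d-1$. Let $\pi_l=1/(2d)$. We first construct weights
$\rho_l$ such that, for every polynomial $F$ of degree less than $d$,
\begin{equation}\label{eq:match}
\sum_l\rho_lF(e^{v_l})=0,\qquad
\sum_l\rho_lv_lF(e^{v_l})=\sum_l\pi_lF(e^{v_l}).
\end{equation}
For $q=0,\ldots,d-1$, put $\zeta_q=e^{q\Delta_0}\in[1,2]$ and
$M_q=\sum_l\pi_le^{qv_l}\le e^d$. Let $\ell_q$ be the Lagrange polynomials for the
nodes $\zeta_q$, and define $\rho_l$ by
\[
G(\zeta)=\sum_{l=0}^{2d-1}\rho_l\zeta^l
=\sum_{q=0}^{d-1}\frac{M_q}{\Delta_0\zeta_q}(\zeta-\zeta_q)\ell_q(\zeta)^2 .
\]
Then $G(\zeta_q)=0$ and $\Delta_0\zeta_qG'(\zeta_q)=M_q$, which is
\eqref{eq:match} for the monomial of degree $q$. Since
$|\zeta_q-\zeta_{q'}|\ge\Delta_0|q-q'|$, the absolute coefficients of $\ell_q$ sum
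to at most
\[
\frac{(3/\Delta_0)^{d-1}}{q!\,(d-1-q)!}\le\frac{(6/\Delta_0)^{d-1}}{(d-1)!}\le C^d .
\]
Hence $|\rho_l|\le C_2^d\pi_l$ for some constant $C_2\ge e$.

Assume that $\delta\le\beta_\circ C_2^{-d}$. Under hypothesis $j$, draw $v$ with
probabilities $\pi_l-(S_j/\beta_\circ)\rho_l$. These are nonnegative, and they sum
to one by \eqref{eq:match}. Given $Z$ and $v$, let $y\in\{-\sigma,\sigma\}$ have
mean \eqref{eq:mean}. Then Assumption~\ref{as:2} holds.

Condition on the side information, and let $M$ be the subject's total number of
merged reads. The probability of a response $y$ and a given sequence of labels is
the expectation over $v$ of
\[
\tfrac12\big[1+y\sigma^{-2}
\{2\kappa_0\beta_\circ(Z_{11}-Z_{31})+S_j+\beta_\circ v\}\big]F(e^v),
\]
where $F$ is a polynomial of degree at most $M$ that does not depend on the
hypothesis. If $M<d$, then \eqref{eq:match} cancels every term involving $S_j$, so
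the conditional divergence is zero. For any $M$, the likelihood ratio of $(v,y)$
differs from one by at most $C\delta C_2^d$. The conditional divergence is
therefore at most $C\delta^2C_2^{2d}$.

Given $Z$ and the times, $M$ is a sum of independent indicators with total mean at
most $2bm\nu$. Thus $\PP(M\ge d)\le(2bm\nu)^d/d!$, and
\[
\KL(\PP_j,\PP_0)\le C\delta^2(2ebC_2^2m\nu/d)^d .
\]
Take $d=\lfloor L/(4\log C_2)\rfloor$. If $m\nu\le c_0L$ with $c_0$ small, the
right side is at most $C\delta^2e^{-d}$. So \eqref{eq:fano} holds with
$\delta^2=c\eps e^d$. This choice is admissible, because
$\eps e^d\le\eps^{3/4}$ while $C_2^{-2d}\ge\eps^{1/2}$. Since $d$ is of order $L$,
we conclude that $\cR\ge\eps^{1-c}$. \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:visits}]
Visits can be discarded, so $\cR$ is nonincreasing in $m$. It is therefore enough
to consider $m=\lceil e^{t\ell^*}\rceil$ with $t=1\pm\eta$. Put
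$\Lambda_0=\log(\sqrt L/\nu)$, so that $1\ll\Lambda_0\ll L$. Then
\[
\Lambda=\Lambda_0+\tfrac12\log\Lambda_0+O(1),\qquad \Omega\to16,\qquad
\Lambda/\log m\to0 .
\]
Thus \eqref{eq:range} holds, and $\Xi/\log m\to t^{-2}$. Both claims follow from
Theorem~\ref{th:2} with a sufficiently small tolerance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
With probability at least $1-1/p$, we have
$\max_j\|\widehat\beta_j-\beta_j^*\|\le\sqrt{C\eps}$. On this event
$\widehat\cS=\cS$.

For the second claim we may therefore take $Q$ to be the nonrandom matrix defined
by $\cS$. It involves at most $sk$ coordinates. By the proof of
Theorem~\ref{th:1}(ii), or by \eqref{eq:bv} and the limit
$\Xi/\log m\to(1+\eta)^{-2}$, the coordinates of $\widehat z_i-z_i$ tend to zero
in mean square. So do those of $\widetilde z_i-z_i$. The bias of $\widehat z_i$ is
$O(\eps^{1/2+c'})$ for some $c'>0$, which is $o(n^{-1/2})$ because
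$\log p=n^{o(1)}$.

By Chebyshev's inequality, both $n^{-1}\sum_iQ\T\widetilde z_i\widehat z_i\T Q$
and $n^{-1}\sum_iQ\T z_iz_i\T Q$ differ from $Q\T\Sigma Q$ by $o_P(1)$. The
eigenvalues of $Q\T\Sigma Q$ are at least $\kappa^2$, by Assumption~\ref{as:3}.
Moreover,
\[
\widetilde z_i(y_i-\widehat z_i\T\beta^*)-z_ie_i
=(\widetilde z_i-z_i)e_i-\widetilde z_i(\widehat z_i-z_i)\T\beta^* .
\]
By conditional independence, each coordinate on the right has mean $o(n^{-1/2})$
and second moment $o(1)$. Its sum over subjects is thus $o_P(\sqrt n)$. It follows
that both $\sqrt n(\check\beta-\beta^*)$ and $\sqrt n(\beta^{\rm or}-\beta^*)$
equal
\[
Q(Q\T\Sigma Q)^{-1}n^{-1/2}\sum_iQ\T z_ie_i+o_P(1).\qedhere
\]
\end{proof}

\end{document}
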